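# Robust Flows with Random Losses: A Smoothed Bound on the Value of Adaptivity, and a 2/5 Law for Exponential and Thin Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage robust flows with losses, where an adversary damages $K$ of the $n$ nodes before the flow is routed, in the case that the loss values are random.

Our first result holds for every linear maximization problem over a polytope in $[0,1]^n$ whose objective coefficients carry independent Laplace noise of scale $\sigma$ and can be lowered by at most $\Delta$ each. With high probability, the best static solution for budget $K$ is, up to an additive $\varepsilon$, at least as good as a planner with perfect information who faces budget $4\max\{1,\Delta/\sigma\}K$ plus a logarithmic term. The factor is optimal up to a constant, and no such bound holds without noise. For flows with losses and non-binding capacities, a compact mixed-integer program attains this guarantee, with the logarithm of the number of improvement plans added to the budget.

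We then determine the price of robustness on random directed grids with bounded damage and non-binding capacities. On square grids with exponential weights and damage bounded away from zero, the logarithm of the flow drops by $\Theta(\min\{K,K^{2/5}n^{1/10}\})$ for $C\ln n\le K\le n$. On thin grids, for every non-constant i.i.d. weight distribution with exponential moments, we express the drop through the eigenvalues of a random matrix. This gives the sharp constant of the $2/5$ law for intermediate budgets.

**Keywords:** network flow; flow with losses; robust optimization; adjustable robustness; smoothed analysis; last passage percolation

## 1 Introduction

In a flow with losses, only a fraction of the flow that enters a node leaves it again. Goerigk and Ndiaye [GN16] use such flows to model an evacuation. A planner improves the safety of some nodes, an adversary damages up to $K$ nodes, and the evacuees are then routed optimally. This is an adjustable robust problem in the sense of [BTGGN04], with exponentially many scenarios.

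Their experiments on random grids show that simple heuristics do well once exact scenario generation becomes too slow. One heuristic moves every node a fraction $\lambda$ of the way towards its worst case, with $\lambda=K/n$ and $\lambda=K/\sqrt n$ as candidates. This raises two questions. On a typical instance, is the expensive two-stage model needed at all? And how much harm can $K$ damaged nodes really do?

We briefly review related work. The worst-case theory is largely negative, see [GJOW26, PKGH26]. Even without capacities, evaluating a plan is a shortest path interdiction problem [IW02], whose deletion version has no constant-factor approximation under the Unique Games Conjecture [Lee17]. In contrast, a divisible attack can be found by a minimum cost flow computation [FH77], and the static robust counterpart of a linear program is a linear program [BS03]. Static and adjustable solutions have been compared under symmetry assumptions [BG10], and affine policies have been analyzed for random covering problems with uncertain demand [EG17]. We use smoothed analysis [ST04, BV06], so our feasible set is arbitrary. Our main tool adapts an idea of Dyer, Frieze and McDiarmid [DFM86], who condition on the optimal basis of a random linear program.

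On a directed grid, the best route is a geodesic of last passage percolation [Joh00]. The weight of $k$ disjoint routes is determined up to constants in [BGHH22], and universality on thin grids goes back to [BM05, BSu05]. Random changes to the weights are studied in [AHT26]. If an adversary deletes unit-weight points of a partial order, the effect on the longest chain is given exactly by the duality of [Gre76, Fra80]. The difficulty here is that the weights are real numbers, while damage is bounded and cannot be divided.

**Contributions and overview.** Section 2 introduces the model and two tools.

In Section 3 we show that, under independent Laplace or exponential noise on the objective, perfect information is worth at most a factor $4\max\{1,\Delta/\sigma\}$ and a logarithmic term in the uncertainty budget (Theorem 1). Weaker bounds hold for Gaussian and uniform noise. The theorem concerns general linear programs, and it leads to a compact model for the evacuation problem.

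In Section 4 we prove the $2/5$ law, up to constants, on square grids with exponential weights and bounded damage (Theorem 2). For $C\ln n\le K\le n$, the value of $\lambda$ that reproduces the robust value is then of order $\min\{K/\sqrt n,(K/n)^{2/5}\}$.

In Section 5 we obtain sharp asymptotics on grids of length $\ell$ and growing width at most $\ell^{1/6}$. They hold for i.i.d. weights with exponential moments and bounded damage (Theorem 3 and Corollary 3). Section 6 lists what remains open.

Capacities enter all statements about flows only through the ratio of the supply to the smallest capacity.

## 2 Robust Flows and Best Paths

### 2.1 Model

Let $G=(V,A)$ be a directed graph with source $s$ and sink $t$. We assume that $t$ is reachable from $s$ and that no arc enters $s$ or leaves $t$. Write $V'=V\setminus\{s,t\}$ and $n=|V'|$. At most $S$ units of flow leave $s$, and all arc capacities are at least $u$, where $0<u\le S$. We call the capacities *non-binding* if $u=S$.

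Each $v\in V'$ has survival factors $0<\underline p_v\le\overline p_v$ and a possible improvement $\hat p_v\ge0$, with $\overline p_v+\hat p_v\le1$. A *plan* is an element $z$ of $\mathcal Z=\{z\in\{0,1\}^{V'}:\sum_v c_vz_v\le B\}$. A *scenario* is a set $F\subseteq V'$. The flow entering $v$ is multiplied by $\underline p_v+\hat p_vz_v$ if $v\in F$, and by $\overline p_v+\hat p_vz_v$ otherwise. Let $f(z,F)$ be the largest flow that can reach $t$. For integer $K\ge0$, the problem of [GN16] is

$$OPT(K)=\max_{z\in\mathcal Z}WC(z,K),\qquad WC(z,K)=\min_{|F|\le K}f(z,F).$$

We define the *weight* and the *damage* of a node by

$$\omega^z_v=\ln(\overline p_v+\hat p_vz_v),\qquad \delta^z_v=\ln\frac{\overline p_v+\hat p_vz_v}{\underline p_v+\hat p_vz_v},$$

and omit the superscript if $z=0$. Note that $\delta_v^z\le\delta_v$. We write $\delta_F$ for the vector that equals $\delta$ on $F$ and is zero elsewhere. A path is identified with its nodes in $V'$, and $y(P)=\sum_{v\in P}y_v$. Let $L(y)$ be the maximum of $y(P)$ over simple $s$-$t$ paths.

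**Lemma 1.** *For $y=\omega^z-\delta^z_F$ we have $u\,e^{L(y)}\le f(z,F)\le S\,e^{L(y)}$.*

*Proof.* For the lower bound, send $u$ units along a best path. For the upper bound, put $p_v=e^{y_v}$ and $p_t=\gamma_t=1$. Let $\gamma_i$ be the largest product of factors met after $i$ on a path from $i$ to $t$, or $0$ if there is no such path. Then $\gamma_i\ge p_j\gamma_j$ for every arc $(i,j)$. By flow conservation, every feasible flow satisfies

$$0\le\sum_{(i,j)\in A}(\gamma_i-p_j\gamma_j)f_{ij}=\gamma_s\sum_{(s,j)\in A}f_{sj}-\sum_{(i,t)\in A}f_{it},$$

and $\gamma_s=e^{L(y)}$. □

### 2.2 Divisible Attacks

The first tool is the classical duality behind [FH77] and [Fra80].

**Lemma 2.** *In an acyclic graph with node weights $b$, let $\mathcal P$ be the set of paths from given start nodes to given end nodes. Let $W_k$ be the largest total weight of $k$ node-disjoint paths in $\mathcal P$, with $W_0=0$. Then, for every $\tau\in\mathbb R$,*

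$$\min\Big\{\sum_va_v:\ a\ge0,\ b(P)-a(P)\le\tau\ \ \forall P\in\mathcal P\Big\}=\max_{k\ge0}\,(W_k-k\tau).$$

*Proof.* The dual program maximizes $\sum_Px_P(b(P)-\tau)$ subject to $x\ge0$ and $\sum_{P\ni v}x_P\le1$. This is a minimum cost flow problem with unit node capacities, so it has an integral optimum. □

The second tool describes an optimal divisible attack on random weights. Fix a polyhedron $\mathcal C\subseteq\mathbb R^n$, a vector $d\in\mathbb R^n$ and bounds $\delta_v\in[0,\infty]$. For $\omega\in\mathbb R^n$, let $y(\omega)$ be the solution, if it exists, of

$$\operatorname{lexmax}\ (d^\top y,\,y_1,\dots,y_n)\quad\text{s.t.}\quad y\in\mathcal C,\quad \omega_v-\delta_v\le y_v\le\omega_v\ \ \forall v.\tag{1}$$

Let $J(\omega)=\{v:0<\omega_v-y_v(\omega)<\delta_v\}$ be the set of partially attacked coordinates.

**Lemma 3.** *Let the $\omega_v$ be independent with densities $h_v$. Fix a set $J$. Condition on the event that $y(\omega)$ exists and $J(\omega)=J$, and on $\omega_{-J}=(\omega_v)_{v\notin J}$. Then $y=y(\omega)$ is determined. The amounts $a_v=\omega_v-y_v$, $v\in J$, are independent, with densities proportional to $h_v(y_v+a)$ on $0<a<\delta_v$.*

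*Proof.* Relax (1) by deleting the bounds on $y_v$ for all $v\in J$. The relaxed problem depends only on $\omega_{-J}$. Let $E_J$ be the set of vectors $\omega_{-J}$ for which it has a solution $Y=Y(\omega_{-J})$ with $\omega_v-Y_v\in\{0,\delta_v\}$ for all $v\notin J$. Both $E_J$ and $Y$ are semialgebraic and hence measurable. We claim that the event in the lemma equals

$$\{\omega_{-J}\in E_J\}\cap\bigcap_{v\in J}\{Y_v<\omega_v<Y_v+\delta_v\},\tag{2}$$

and that $y(\omega)=Y$ on it.

Suppose that $J(\omega)=J$, and that some $y'$ is feasible for the relaxation and lexicographically better than $y=y(\omega)$. The deleted bounds are strict at $y$. For small $\epsilon>0$, the point $y+\epsilon(y'-y)$ is therefore feasible for (1) and better than $y$, a contradiction. So $y=Y$ and (2) holds. Conversely, on (2) the relaxed optimum $Y$ is feasible for (1). Thus $y(\omega)=Y$ and $J(\omega)=J$.

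For fixed $\omega_{-J}$, the event (2) is a product of intervals, and the lemma follows by independence. □

## 3 Smoothed Instances

### 3.1 Linear Programs with Budgeted Uncertainty

In this subsection, $X\subseteq[0,1]^n$ is any nonempty polytope and $L(y)=\max_{x\in X}y^\top x$. This function is convex and nondecreasing. The damages $\delta_v\in[0,\Delta]$ are fixed. We compare

$$STAT(K)=\max_{x\in X}\min_{|F|\le K}(\omega-\delta_F)^\top x,\qquad ADJ(K)=\min_{|F|\le K}L(\omega-\delta_F).$$

In $STAT$, all decisions are made in advance. In $ADJ$, all are made with full knowledge of $F$. The value of any two-stage or multi-stage version lies between the two. For integer $K$, the minimax theorem gives

$$STAT(K)=\min\Big\{L\big((\omega_v-\delta_vw_v)_v\big):\ w\in[0,1]^n,\ \sum_vw_v\le K\Big\}.\tag{3}$$

We call a random variable *$\sigma$-smooth up to* $M\in(-\infty,\infty]$ if it has a density $h$ such that $e^{x/\sigma}h(x)$ is nondecreasing on $(-\infty,M)$.

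**Theorem 1.** *Let the $\omega_v$ be independent and $\sigma$-smooth up to $M_v$. Put $\Lambda=4\max\{1,\Delta/\sigma\}$ and $R=|\{v:\omega_v>M_v-\sigma\}|$. Let $\varepsilon>0$ and $\eta\in(0,1)$. With probability at least $1-\eta$, all integers $K\ge0$ satisfy*

$$ADJ(K')\le STAT(K)+\varepsilon,\qquad\text{where}\quad K'=\Big\lfloor\Lambda K+R+\ln\frac{1+n\Delta/\varepsilon}{\eta}\Big\rfloor .$$

The means of the $\omega_v$ are arbitrary. The theorem covers the following kinds of noise.

1. For Laplace or exponential noise of scale $\sigma$, we have $M_v=\infty$ and $R=0$.
2. For Gaussian noise with standard deviation $r$, take $\sigma=r/(2\sqrt{\ln n})$ and $M_v=\mathbb E\omega_v+2r\sqrt{\ln n}$. Then $R=0$ with probability at least $1-e/n$.
3. For uniform noise on an interval of length $r$, any $\sigma$ works with $M_v$ the right endpoint, and $\mathbb ER\le n\sigma/r$.

*Proof.* For $\tau\in\mathbb R$, consider (1) with $\mathcal C=\{y:L(y)\le\tau\}$ and $d_v=1/\delta_v$, where $d_v=0$ if $\delta_v=0$. If a solution $y$ exists, put

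$$w_v=d_v(\omega_v-y_v),\qquad\Gamma_\tau=\sum_vw_v,\qquad F_\tau=\{v:w_v>0\}.$$

Then $\Gamma_\tau$ is the least divisible budget that lowers the value to $\tau$. Since $\omega-\delta_{F_\tau}\le y$, we also have $L(\omega-\delta_{F_\tau})\le\tau$. The event that $y$ exists and $F_\tau\neq\emptyset$ is

$$H_\tau=\{L(\omega-\delta)\le\tau<L(\omega)\}.$$

Obtain $F'_\tau$ from $F_\tau$ by removing all $v\in J(\omega)$ with $y_v>M_v-\sigma$. These coordinates are counted by $R$, so $|F_\tau|\le|F'_\tau|+R$. We claim that

$$\mathbb E\big[\mathbf 1_{H_\tau}\exp(|F'_\tau|-\Lambda\Gamma_\tau)\big]\le\mathbb P(H_\tau).\tag{4}$$

Condition as in Lemma 3. This determines $y$, $F'_\tau$ and $\mathbf 1_{H_\tau}$, and it leaves the $w_v$ independent. It thus suffices to show that $\mathbb Ee^{-\Lambda w_v}\le1/e$ for each $v\in F'_\tau$. This is clear if $w_v=1$.

Otherwise $v\in J$. Put $b=\min\{\delta_v,\sigma\}$, so that $\Lambda w_v\ge4a_v/b$. If $a_v\ge b$, then $e^{-4a_v/b}\le e^{-4}$. Since $y_v+b\le M_v$ and $b\le\sigma$, the density of $a_v$ on $(0,b)$ is $e^{-a/b}$ times a nondecreasing function. A nondecreasing and a nonincreasing function have nonpositive covariance. Hence, if $\mathbb P(a_v<b)>0$,

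$$\mathbb E\big[e^{-4a_v/b}\,\big|\,a_v<b\big]\le\frac{\int_0^1e^{-5x}\,dx}{\int_0^1e^{-x}\,dx}<\frac1{5(1-e^{-1})}<\frac1e .$$

This proves (4).

As $L(\omega)-L(\omega-\delta)\le n\Delta$, at most $1+n\Delta/\varepsilon$ of the events $H_\tau$ with $\tau\in\varepsilon\mathbb Z$ occur together. Sum (4) over these $\tau$ and apply Markov's inequality. With probability at least $1-\eta$, every $\tau\in\varepsilon\mathbb Z$ for which $H_\tau$ occurs satisfies

$$|F_\tau|\le\Lambda\Gamma_\tau+R+\ln\frac{1+n\Delta/\varepsilon}\eta .$$

Given $K$, let $\tau$ be the smallest multiple of $\varepsilon$ with $\tau\ge STAT(K)$. If $\tau\ge L(\omega)$, the empty scenario proves the claim. Otherwise $H_\tau$ occurs, and $\Gamma_\tau\le K$ by (3). Then $|F_\tau|\le K'$, and so $ADJ(K')\le\tau\le STAT(K)+\varepsilon$. □

The proof is constructive. If $X$ is given by linear inequalities, the scenario $F_\tau$ is found by solving $n+2$ linear programs of polynomial size.

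### 3.2 Tightness

Consider $r$ stages in series, each with two parallel nodes of weights $\omega_i$ and $\omega_i'$. The first node has damage $\Delta$ and the second has damage $0$. Put $g_i=\min\{\Delta,(\omega_i-\omega'_i)_+\}$. Then $L(\omega)-ADJ(K')$ is the sum of the $K'$ largest $g_i$. By (3), we have $L(\omega)-STAT(K)=\sum_ig_i$ as soon as $\Delta K\ge\sum_ig_i$.

Without noise we may take $g_i=\Delta/r$. Then $ADJ(K')\ge STAT(1)+\Delta/2$ for all $K'\le r/2$, so the budget must grow by a factor linear in $n$.

Now let all weights be independent and exponential with mean $\sigma$. Then $\mathbb P(g_i>0)=1/2$ and $\mathbb Eg_i\le\sigma/2$. By the law of large numbers, $ADJ(\lfloor r/3\rfloor)-STAT(\lceil\sigma r/\Delta\rceil)$ grows linearly in $r$. Hence $\Lambda$ cannot be replaced by any number below $\Delta/(3\sigma)$.

### 3.3 A Compact Model for Flows with Improvability

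Let $\omega^j_v$ and $\delta^j_v$ be the weight and damage of $v$ if $z_v=j$. We propose the following mixed-integer program, which contains no scenarios:

$$\begin{aligned}
\text{(C)}\quad\max\ \ &\sum_{v\in V'}(\omega^0_vx^0_v+\omega^1_vx^1_v-\nu_v)-K\pi\\
\text{s.t.}\ \ &g\text{ is an ordinary $s$-$t$ flow of value }1\\
&x^0_v+x^1_v=\sum_{(i,v)\in A}g_{iv},\quad x^1_v\le z_v,\quad x^0_v\le1-z_v&&\forall v\in V'\\
&\pi+\nu_v\ge\delta^0_vx^0_v+\delta^1_vx^1_v&&\forall v\in V'\\
&z\in\mathcal Z,\quad g,x,\pi,\nu\ge0 .
\end{aligned}$$

**Corollary 1.** *Take any instance with $\delta_v\le\Delta$. At each node, multiply $\underline p_v,\overline p_v,\hat p_v$ by $e^{\xi_v}$, where the $\xi_v$ are independent and $\sigma$-smooth up to $M_v$. Let $R=|\{v:\xi_v>M_v-\sigma\}|$. Outside an event of probability at most $\eta$, the following holds whenever the perturbed data satisfy $\overline p_v+\hat p_v\le1$ for all $v$. For every $K$, an optimal plan $z^*$ of* (C) *satisfies*

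$$WC(z^*,K)\ge\frac uS\,e^{-\varepsilon}\,OPT(K'),\qquad K'=\Big\lfloor\Lambda K+R+\ln\frac{|\mathcal Z|(1+n\Delta/\varepsilon)}\eta\Big\rfloor .$$

*This amount of flow is delivered by routes that are fixed before the scenario is known.*

*Proof.* Let $X$ be the convex hull of the incidence vectors of simple $s$-$t$ paths. All weights are nonpositive, so cycles can be removed from $g$. Dualizing the inner minimum as in [BS03] then shows that (C) has value $\Psi=\max_zSTAT^z(K)$, where the superscript refers to the data $\omega^z,\delta^z$.

For each $z$, the vector $\delta^z$ is deterministic and $\omega^z$ is a translate of $\xi$. Apply Theorem 1 to every plan, with failure probability $\eta/|\mathcal Z|$. By Lemma 1 we get $OPT(K')\le Se^{\Psi+\varepsilon}$.

Decompose an optimal $g$ into paths $P$ with weights $g_P$, and send $ug_P$ units into $P$. This is feasible in every scenario. For $|F|\le K$ and $y=\omega^{z^*}-\delta^{z^*}_F$, Jensen's inequality shows that the arriving flow is $u\sum_Pg_Pe^{y(P)}\ge ue^{\Psi}$. □

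For unit improvement costs, $\ln|\mathcal Z|\le B\ln(n+1)$.

## 4 Square Grids

### 4.1 Model and Result

From now on, $V'=[\ell]\times[m]$ is a grid whose arcs point right and up. The source is joined to $(1,1)$, and $(\ell,m)$ is joined to the sink. Improvements have unit cost. Put

$$\Phi(K,B)=\max_{z\in\mathcal Z}\min_{|F|\le K}L(\omega^z-\delta^z_F),\qquad D(K,B)=\Phi(0,0)-\Phi(K,B).$$

By Lemma 1, $D(K,B)$ is the logarithm of the ratio between the unimproved nominal flow and the optimal robust flow. This is exact for non-binding capacities, and correct up to an additive $\ln(S/u)$ in general.

In this section, $m=\ell$ and $n=\ell^2$. We assume *exponential weights*: $\overline p_v=\theta e^{\xi_v}$, where the $\xi_v$ are independent and exponential with mean one. The common factor $\theta$ may depend on $\xi$ and only serves to keep all survival factors below one. Every $s$-$t$ path has $2\ell-1$ nodes, so $\theta$ cancels in $D$, and we may compute with $\omega=\xi$. Put

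$$\varphi(K)=\min\{K,\ K^{2/5}n^{1/10}\}.$$

**Theorem 2.** *Fix $0<\delta_0\le\Delta$ and $\eta>0$. There are $c,C>0$ such that on a square grid with $\ell\ge C$, exponential weights and $\delta_0\le\delta_v\le\Delta$, each of the following holds for given $K,B$ with probability at least $1-\eta$.*

*(a) If $C\ln n\le K\le n$, then $c\,\varphi(K)\le D(K,0)\le C\varphi(K)$.*

*For the next two parts, assume also that $e^{\delta_0}(\underline p_v+\hat p_v)\le\overline p_v\le e^{-\delta_0}(\overline p_v+\hat p_v)$ for all $v$.*

*(b) If $C\ln n\le K\le n$ and $B\le K/2$, then $c\,\varphi(K)\le D(K,B)\le C\varphi(K)$.*

*(c) If $CK\le B\le n$, then $c\min\{B,\sqrt n\}\le-D(K,B)\le C\min\{B,\sqrt n\}$.*

The extra assumption says that an improvement is noticeable, but does not make up for damage at the same node. Thus the harm grows sublinearly once $K$ exceeds $n^{1/6}$, and yet a number of improvements linear in $K$ is needed to undo it.

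In the proofs we allow a failure probability that is a fixed multiple of $\eta$. Constants may depend on $\delta_0$, $\Delta$ and $\eta$.

### 4.2 Disjoint Routes

A *chain* is a subset of a directed path. Let $W_k$ be the largest $\xi$-weight of a union of $k$ chains. Then $W_1=L(\xi)$. The chains may be taken disjoint, and dropping the lightest one shows that $W_k/k$ is nonincreasing.

It is well known that $W_k$ is attained by $k$ disjoint directed paths with free endpoints. To see this, extend the chains to $s$-$t$ paths. On each antidiagonal, sort their first coordinates as $x_1\le\dots\le x_k$, and put $x'_1=x_1$ and $x'_i=\max\{x_i,x'_{i-1}+1\}$. The $x'_i$ describe disjoint directed paths in $\mathbb Z^2$. By induction, $\{x'_1,\dots,x'_i\}$ contains all integers from $x_i$ to $x'_i$, so the new paths cover the old ones. Each of them meets the grid in a path, possibly empty.

Write $e_k=k^{2/3}\ell^{1/3}$. We use two known results. By [BGHH22], there are absolute constants $c_0,c_1\in(0,1]$ and $C_1$, and a number $k_0=k_0(\eta)\ge1$, such that for each $k_0\le k\le c_0\ell$,

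$$4\ell-C_1e_k\le W_k/k\le4\ell-c_1e_k\tag{5}$$

with probability at least $1-\eta$. By [Joh00], $(L(\xi)-4\ell)/\ell^{1/3}$ converges in distribution. After increasing $k_0$, we therefore also have

$$|L(\xi)-4\ell|\le c_1e_k/2\tag{6}$$

with probability at least $1-\eta$.

**Lemma 4.** *Let $k_0\le k\le c_0\ell$. With probability at least $1-3\eta$, there are $s$-$t$ paths $P_1,\dots,P_k$ with pairwise disjoint subpaths $Q_i\subseteq P_i$ such that*

$$\frac1k\sum_i\xi(P_i)\ge L(\xi)-O(e_k),\qquad\frac1k\sum_i|P_i\setminus Q_i|=O(e_k).$$

*Proof.* Let disjoint paths $Q_i$ attain $W_k$, and extend them arbitrarily to $s$-$t$ paths $P_i$. By (5) and (6), $L(\xi)-W_k/k=O(e_k)$, which gives the first bound.

At most $2^r$ directed paths with $r$ nodes start at $(1,1)$ or end at $(\ell,\ell)$. Since $\mathbb Ee^{-9\xi_v}=1/10$, each has weight below $r/10-x$ with probability at most $e^{-9x}(e^{0.9}/10)^r$. These probabilities sum to less than $e^{-9x}$. Choose $x$ with $e^{-9x}=\eta$. If no such light path exists, then

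$$|P_i\setminus Q_i|\le10\,\xi(P_i\setminus Q_i)+20x\le10\,(L(\xi)-\xi(Q_i))+20x.$$

Averaging over $i$ gives the second bound. □

As the $Q_i$ are disjoint, a scenario of size $K$ lowers the average weight of the $P_i$, under any plan, by at most

$$\Delta K/k+O(e_k).\tag{7}$$

### 4.3 Constructing a Scenario

We first let the adversary place arbitrary amounts of damage on single nodes. Lemma 3 then allows us to turn this attack into a proper scenario.

**Lemma 5.** *There are $c_2,C_2>0$ with the following property. For $k_0\le k\le c_0\ell$, with probability at least $1-4\eta$, some set $F$ satisfies $|F|\le C_2ke_k$ and $L(\xi-\delta_0\mathbf 1_F)\le L(\xi)-c_2e_k$.*

*Proof.* Let $\tau=4\ell-c_1e_k\ge0$. Consider (1) for the weights $\xi$, with all $d_v=1$, all bounds infinite, and

$$\mathcal C=\{y:y(Q)\le\tau\text{ for all chains }Q\}.$$

A solution $y$ exists. It is nonnegative: subsets of chains are chains, so a negative entry could be raised to zero. Put $a=\xi-y$ and $\Gamma=\sum_va_v$, and let $J$ be the support of $a$. By Lemma 3 and memorylessness, given $J$, the $a_v$ with $v\in J$ are independent and exponential with mean one.

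Call a directed path $Q$ *heavy* if $a(Q)\ge4|Q|>0$. Let $F$ consist of $J$ and all nodes of heavy paths.

*Size of $F$.* By Chernoff's bound, a path with $r$ nodes is heavy with conditional probability at most $(4e^{-3})^r\le5^{-r}$. Every heavy path meets $J$, and at most $r2^{r-1}$ paths with $r$ nodes contain a given node. Hence

$$\mathbb E\big[|F|\,\big|\,J\big]\le|J|\Big(1+\sum_{r\ge1}r^22^{r-1}5^{-r}\Big)\le3|J|.$$

Also, $\mathbb E[e^{|J|-2\Gamma}\mid J]=(e/3)^{|J|}\le1$. By Markov's inequality, with probability at least $1-2\eta$,

$$|F|\le\frac3\eta\Big(2\Gamma+\ln\frac1\eta\Big).$$

Now assume (5) and (6). Then $W_j\le j\tau$ for $j\ge k$, and $W_j\le jL(\xi)$ for all $j$. Lemma 2, applied to the transitive closure of the grid, gives $\Gamma\le k(L(\xi)-\tau)\le2ke_k$. Thus $|F|\le C_2ke_k$.

*Effect of $F$.* Let $P$ be an $s$-$t$ path. If $P\subseteq F$, its weight drops by $\delta_0(2\ell-1)\ge\delta_0e_k$.

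Otherwise, let $I$ be a maximal run of consecutive nodes of $P$ in $F$. Adding a neighbouring node of $P\setminus F$ to $I$ gives a path that is not heavy. So $a(I)<4(|I|+1)\le8|I|$. Since $a$ vanishes outside $F$, we get $a(P)\le8|P\cap F|$. With $\gamma=\min\{1,\delta_0/8\}$, it follows that

$$\xi(P)-\delta_0|P\cap F|\le\xi(P)-\gamma a(P)\le(1-\gamma)L(\xi)+\gamma\tau\le L(\xi)-\gamma c_1e_k/2,$$

where the last step uses (6). □

### 4.4 Proof of Theorem 2

(a) Let $c_3=\min\{c_0,C_2^{-3/5}\}$ and $k=\lfloor c_3K^{3/5}\ell^{-1/5}\rfloor$. Then $k\le c_0\ell$ and $C_2ke_k\le K$.

If $k\ge k_0$, then $e_k$, $K/k$ and $\varphi(K)$ are all of order $K^{2/5}\ell^{1/5}$. Lemma 4 and (7) give the upper bound, and Lemma 5 gives the lower bound.

If $k<k_0$, then $K=O(\ell^{1/3})$ and $\varphi(K)=\Theta(K)$. The upper bound $D(K,0)\le\Delta K$ is trivial. For the lower bound we may replace all damages by $\delta_0$. Choose $K_0=\Theta(\ell^{1/3})$ with $K_0\ge\max\{K,C_2k_0e_{k_0}\}$. Lemma 5, applied to $k_0$, gives a set $F$ with $|F|\le K_0$ that lowers $L$ by at least $c_2\ell^{1/3}$.

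Put $\Lambda=4\max\{1,\delta_0\}$ and $K_1=\lfloor K/(2\Lambda)\rfloor$. Use $w=(K_1/K_0)\mathbf 1_F$ in (3). By convexity of $L$,

$$STAT(K_1)\le L(\xi)-\frac{K_1}{K_0}\,c_2\ell^{1/3}=L(\xi)-\Omega(K).$$

Apply Theorem 1 to the budget $K_1$, with $\sigma=\varepsilon=1$ and $R=0$. Since $K\ge C\ln n$, the enlarged budget is at most $K$. So $ADJ(K)\le STAT(K_1)+1$, as required.

(b) The plan $z=0$ gives the upper bound. Take the scenario $F$ from (a) for budget $\lceil K/2\rceil$ and constant damage $\delta_0$. Against a plan $z$, use $F\cup\{v:z_v=1\}$, which has at most $K$ nodes. By assumption, the resulting weights are at most $\xi-\delta_0\mathbf 1_F$. This gives the lower bound.

(c) As $\hat p_v\le\overline p_v$, an improvement adds at most $\ln2$ to a weight. This gives the upper bound. For the lower bound, let $k=\lfloor c'B/\ell\rfloor$ with a small constant $c'\le\min\{c_0,1/2\}$.

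If $k\ge k_0$, improve all nodes of the paths $Q_i$ from Lemma 4. There are at most $2\ell k\le B$ of them. By (7),

$$-D(K,B)\ge\delta_0(2\ell-1)-O(e_k)-\Delta K/k .$$

Here $e_k\le(c')^{2/3}\ell$ and $K/k\le2\ell/(c'C)$. Choosing first $c'$ small and then $C$ large gives $-D(K,B)\ge\delta_0\ell/2$.

If $k<k_0$, then $B\le(k_0/c')\min\{B,\ell\}$. Improving $\min\{B,\ell\}$ nodes of a best path gives $-D(K,B)\ge\delta_0\min\{B,\ell\}-\Delta B/C$, which suffices for large $C$. □

### 4.5 Artificial Scenarios

**Corollary 2.** *In the setting of Theorem 2(a), with non-binding capacities and no improvements, let $\lambda^*$ be the value for which the artificial scenario $\lambda\underline p+(1-\lambda)\overline p$ has maximum flow $WC(0,K)$. With probability at least $1-\eta$,*

$$\lambda^*=\Theta\big(\min\{K/\sqrt n,\ (K/n)^{2/5}\}\big).$$

*Proof.* The flow is continuous and strictly decreasing in $\lambda$, so $\lambda^*$ is well defined. The artificial scenario lowers each weight by an amount between $\lambda(1-e^{-\delta_0})$ and $\lambda\Delta$. It therefore lowers $L$ by $\Theta(\lambda\sqrt n)$. Now apply Theorem 2(a). □

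In this model, the choice $K/\sqrt n$ of [GN16] has the right order for $C\ln n\le K\le n^{1/6}$. For $n^{1/6}\ll K\ll n$ it is too pessimistic, while $K/n$ is too optimistic.

## 5 Thin Grids

On thin grids we can treat general distributions and find exact constants. Let the pairs $(\underline p_v,\overline p_v)$ be i.i.d. Assume that $\omega_v=\ln\overline p_v$ has mean $\mu$, variance $\kappa^2>0$ and a finite moment generating function near zero, and that $\delta_v\le\Delta$. This covers every distribution supported in $[0.001,1]$ with non-constant $\overline p_v$, which is the range used in the random instances of [GN16].

Let $g_1\ge\dots\ge g_m$ be the eigenvalues of an $m\times m$ Hermitian matrix with density proportional to $\exp(-\operatorname{tr}H^2/2)$, that is, from the Gaussian unitary ensemble. Put

$$T(x)=\max_{1\le k\le m}\frac{g_1+\dots+g_k-x}{k}.$$

For $x>0$, this is the unique level with $\sum_i(g_i-T(x))_+=x$. The next theorem says that the adversary acts like one who spends the budget on lowering the top eigenvalues to a common level. The proof is in Appendix A.

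**Theorem 3.** *Under these assumptions, let $\delta_0>0$ satisfy $q:=\mathbb P(\delta_v\ge\delta_0)>0$. There is a constant $C$ such that for $\ell\ge C$ and $m\le\ell$, the grid and the eigenvalues can be coupled as follows. With probability at least $1-1/\ell$, all integers $0\le K\le q\ell/8$ satisfy*

$$\kappa\sqrt\ell\;T\Big(\frac{\Delta K}{\kappa\sqrt\ell}\Big)-E_K\ \le\ \Phi(K,0)-\mu\ell\ \le\ \kappa\sqrt\ell\;T\Big(\frac{\delta_0K}{\kappa\sqrt\ell}\Big)+E_K,$$

*where $E_K=Cm(\sqrt{K\ln\ell}+\ln\ell)$.*

Appendix B derives the following limit laws.

**Corollary 3.** *In addition, let $\Delta>0$ be the essential supremum of $\delta_v$, and let $\ell,m\to\infty$ with $m\le\ell^{1/6}$. Put $\rho=\kappa\,\ell^{1/2}m^{-1/6}$.*

*(a) If $\Delta K/\rho\to x\in(0,\infty)$, then $D(K,0)/\rho$ converges in distribution to*

$$\alpha_1-\max_{k\ge1}\frac{\alpha_1+\dots+\alpha_k-x}{k},$$

*where $\alpha_1>\alpha_2>\dots$ is the Airy point process.*

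*(b) If $K/\rho\to\infty$ and $K=o(\rho m^{5/3})$, then*

$$\frac{D(K,0)}{(\Delta K)^{2/5}\rho^{3/5}}\to\Big(\frac{15\pi}4\Big)^{2/5}\quad\text{in probability.}$$

In these ranges, the price of robustness depends on the distribution only through the variance of the weights and the largest possible damage.

## 6 Conclusion

Under Laplace or exponential noise on the objective, a static robust linear program matches a planner with perfect information, up to a factor $O(1+\Delta/\sigma)$ and a logarithmic term in the budget. The same conditioning argument gives the order of the price of robustness on square grids with exponential weights. On thin grids, we obtained sharp asymptotics for general distributions.

Three questions remain open. We did not find the sharp constant on square grids. We also did not treat other weight distributions there, for which estimates such as (5) and (6) belong to the universality problem of last passage percolation. Finally, it would be useful to remove the factor $u/S$ from Corollary 1. With binding capacities, the logarithm of the flow is no longer convex in the weights, so Lemma 3 does not apply.

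## References

[AHT26] D. Ahlberg, M. Hillairet, and E. Toropova. Noise sensitivity in last-passage percolation. arXiv:2601.05361, 2026.

[BG10] D. Bertsimas and V. Goyal. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35, 2010.

[BGHH22] R. Basu, S. Ganguly, A. Hammond, and M. Hegde. Interlacing and scaling exponents for the geodesic watermelon in last passage percolation. *Communications in Mathematical Physics*, 393, 2022.

[BH15] F. Benaych-Georges and C. Houdré. GUE minors, maximal Brownian functionals and longest increasing subsequences. *Markov Processes and Related Fields*, 21, 2015.

[BM05] T. Bodineau and J. Martin. A universality property for last-passage percolation paths close to the axis. *Electronic Communications in Probability*, 10, 2005.

[BS03] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98, 2003.

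[BSu05] J. Baik and T. Suidan. A GUE central limit theorem and universality of directed first and last passage site percolation. *International Mathematics Research Notices*, 2005.

[BTGGN04] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99, 2004.

[BV06] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 2006.

[DFM86] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 35, 1986.

[EG17] O. El Housni and V. Goyal. Beyond worst-case: A probabilistic analysis of affine policies in dynamic optimization. In *Advances in Neural Information Processing Systems*, 2017.

[FH77] D. R. Fulkerson and G. C. Harding. Maximizing the minimum source-sink path subject to a budget constraint. *Mathematical Programming*, 13, 1977.

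[Fra80] A. Frank. On chain and antichain families of a partially ordered set. *Journal of Combinatorial Theory B*, 29, 1980.

[GJOW26] C. Grüne, B. Johannes, J. B. Orlin, and L. Wulf. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350, 2026.

[GN16] M. Goerigk and I. A. Ndiaye. Robust flows with losses and improvability in evacuation planning. *EURO Journal on Computational Optimization*, 4, 2016.

[Gre76] C. Greene. Some partitions associated with a partially ordered set. *Journal of Combinatorial Theory A*, 20, 1976.

[Gus05] J. Gustavsson. Gaussian fluctuations of eigenvalues in the GUE. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 41, 2005.

[IW02] E. Israeli and R. K. Wood. Shortest-path network interdiction. *Networks*, 40, 2002.

[Joh00] K. Johansson. Shape fluctuations and random matrices. *Communications in Mathematical Physics*, 209, 2000.

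[KMT76] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 34, 1976.

[Lee17] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *Proceedings of ICALP*, 2017.

[OY02] N. O'Connell and M. Yor. A representation for non-colliding random walks. *Electronic Communications in Probability*, 7, 2002.

[PKGH26] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[Sos99] A. Soshnikov. Universality at the edge of the spectrum in Wigner random matrices. *Communications in Mathematical Physics*, 207, 1999.

[ST04] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

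[TW94] C. A. Tracy and H. Widom. Level-spacing distributions and the Airy kernel. *Communications in Mathematical Physics*, 159, 1994.

## A Proof of Theorem 3

Implicit constants depend only on the distribution, $\delta_0$ and $\Delta$.

**Coupling.** By [KMT76], the centered partial sums of a row can be coupled with a Brownian motion so that their maximal distance up to time $\ell$ exceeds $C\ln\ell+x$ with probability at most $Ce^{-cx}$. As in [BM05], we do this for each row. We obtain independent Brownian motions $\beta_1,\dots,\beta_m$ with variance parameter $\kappa^2$. Together with Gaussian and binomial tail bounds, this shows that the following hold with probability at least $1-1/\ell$, for a suitable integer $h=\Theta(\ln\ell)$.

1. For all $x\in[\ell]$ and $j\in[m]$, $\big|\sum_{i\le x}(\omega_{(i,j)}-\mu)-\beta_j(x)\big|=O(\ln\ell)$.
2. For all $x,x'\in[0,\ell]$ and $j\in[m]$, $|\beta_j(x)-\beta_j(x')|=O\big(\sqrt{(1+|x-x'|)\ln\ell}\big)$.
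3. Any $h$ consecutive nodes of a row include at least $qh/2+1$ nodes with $\delta_v\ge\delta_0$.

We work on this event.

**Routes.** Put $b_{(i,j)}=\beta_j(i)-\beta_j(i-1)$. A *route* on $[\ell']$ is a nondecreasing map $r:[\ell']\to[m]$, identified with the nodes $(i,r(i))$. If it uses row $j$ in the columns $x_{j-1}<i\le x_j$, then

$$b(r)=\sum_{j=1}^m\big(\beta_j(x_j)-\beta_j(x_{j-1})\big).$$

By item 2, moving each of the breakpoints $x_0,\dots,x_m$ by at most $d$, where $d\ge1$, changes this sum by $O(m\sqrt{d\ln\ell})$.

Every $s$-$t$ path contains a route on $[\ell]$, and every such route lies in an $s$-$t$ path. If $r\subseteq P$, then $P$ has $m-1$ further nodes, and items 1 and 2 give

$$\omega(P)=\mu\ell+b(r)+O(m\ln\ell).\tag{8}$$

We use the following identity in law, which holds jointly in $k$ ([OY02]; in this form, [BH15]):

$$\kappa\sqrt\ell\,(g_1+\dots+g_k)=\sup_{r_1<\dots<r_k}\ \sum_{i=1}^k\sum_{j=1}^m\int_0^\ell\mathbf 1\{r_i(x)=j\}\,d\beta_j(x).$$

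Here the $r_i:[0,\ell]\to[m]$ are nondecreasing step functions. We take this identity as the definition of the coupled eigenvalues.

Let $W_k(\ell')$ be the largest $b$-weight of $k$ disjoint routes on $[\ell']$. Restricting ordered step functions to $[\ell']$ gives disjoint routes. Conversely, disjoint routes can be sorted in each column and then extended to ordered step functions on $[0,\ell]$. In both directions, the breakpoints move by at most $1+\ell-\ell'$. Hence

$$\frac{W_k(\ell')}k=\kappa\sqrt\ell\;\frac{g_1+\dots+g_k}k+O\Big(m\sqrt{(1+\ell-\ell')\ln\ell}\Big).\tag{9}$$

**Lower bound.** Extend $k$ routes attaining $W_k(\ell)$ to $s$-$t$ paths. A scenario of size $K$ lowers their average weight by at most $\Delta K/k+\Delta m$. Apply (8) and (9), and maximize over $k$.

**Upper bound.** Put $d=\lceil2K/q\rceil+1$ and $\ell'=\ell-d\ge1$. Let

$$\tau=\max_{1\le k\le m}\frac{W_k(\ell')-\delta_0K}{k}.$$

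By Lemma 2, there is $a\ge0$ on $[\ell']\times[m]$, of total mass $\delta_0K$, with $b(r)-a(r)\le\tau$ for all routes on $[\ell']$.

We first spread this attack out. Let $\bar a$ be the average of the translates of $a$ by $0,1,\dots,d-1$ columns to the right. Its total mass is $\delta_0K$, and $\bar a_v\le\delta_0K/d\le q\delta_0/2$. For a route $r$ on $[\ell]$ and $0\le i<d$, define $r^i(x)=r(x+i)$ on $[\ell']$. The breakpoints of $r^i$ are within $d$ of those of $r$, and $\bar a(r)$ is the average of the $a(r^i)$. Therefore

$$b(r)-\bar a(r)\le\tau+O(m\sqrt{d\ln\ell}).\tag{10}$$

We now round $\bar a$. Cut each row into blocks of $h$ nodes, leaving a shorter remainder. Let $N_i$ be the $\bar a$-mass of the first $i$ blocks, divided by $\delta_0$ and rounded down. Then $N_i-N_{i-1}\le qh/2+1$. By item 3, we can select $N_i-N_{i-1}$ nodes with $\delta_v\ge\delta_0$ in block $i$. Let $F$ be the set of selected nodes in all rows, so that $|F|\le K$.

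For every prefix $I$ of a row, $\delta_0|F\cap I|$ and $\bar a(I)$ differ by at most $\delta_0(h+1)$. A route meets each row in an interval, so

$$\delta_F(r)\ge\delta_0|F\cap r|\ge\bar a(r)-O(m\ln\ell).$$

Together with (8) and (10), this gives

$$L(\omega-\delta_F)\le\mu\ell+\tau+O\big(m(\sqrt{K\ln\ell}+\ln\ell)\big).$$

Bounding $\tau$ by (9) completes the proof. □

## B Derivation of Corollary 3

Put $\alpha_i^m=m^{1/6}(g_i-2\sqrt m)$ and $T_m(x)=\max_k(\alpha^m_1+\dots+\alpha^m_k-x)/k$. We use two facts about these eigenvalues.

1. For fixed $k$, the vector $(\alpha^m_1,\dots,\alpha^m_k)$ converges in distribution to $(\alpha_1,\dots,\alpha_k)$, and $\alpha_k\to-\infty$ almost surely as $k\to\infty$ [TW94, Sos99].
2. If $k\to\infty$ and $k=o(m)$, then $\alpha^m_k/k^{2/3}\to-(3\pi/2)^{2/3}$ in probability [Gus05].

Fix $0<\delta_0<\Delta$. In both parts, $K=O(\rho m^{5/3})=O(\ell^{3/4})$, so Theorem 3 applies. Using it for the budgets $0$ and $K$, we get with probability tending to one

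$$\alpha^m_1-T_m\Big(\frac{\delta_0K}\rho\Big)-\frac{2E_K}\rho\ \le\ \frac{D(K,0)}\rho\ \le\ \alpha^m_1-T_m\Big(\frac{\Delta K}\rho\Big)+\frac{2E_K}\rho .\tag{11}$$

Since also $K=\Omega(\rho)$, the error term is negligible:

$$\frac{E_K}{K^{2/5}\rho^{3/5}}=O\big(mK^{1/10}\rho^{-3/5}\sqrt{\ln\ell}\big)=O\big(m^{5/4}\ell^{-1/4}\sqrt{\ln\ell}\big)\to0 .$$

(a) We have $T_m(x)\ge\alpha_1^m-x$, so only the points $\alpha^m_i\ge\alpha^m_1-x$ affect $T_m(x)$. By the first fact, their number is tight, and $\alpha^m_1-T_m(x)$ converges in distribution to the stated limit. As $T_m$ is $1$-Lipschitz, the claim follows from (11) by letting $\delta_0\uparrow\Delta$.

(b) Let $N(y)$ be the number of points $\alpha^m_i>-y$. If $y\to\infty$ and $y=o(m^{2/3})$, the second fact gives $N(y)/y^{3/2}\to2/(3\pi)$ in probability. The function $N$ is monotone and $\alpha^m_1$ is tight. Upper and lower Riemann sums therefore give

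$$y^{-5/2}\sum_i(\alpha^m_i+y)_+=y^{-5/2}\int_{-\infty}^yN(y')\,dy'\to\frac4{15\pi}$$

in probability. Recall that $y=-T_m(x)$ solves $\sum_i(\alpha^m_i+y)_+=x$. Hence $-T_m(x)/x^{2/5}\to(15\pi/4)^{2/5}$ in probability whenever $x\to\infty$ and $x=o(m^{5/3})$. Insert this into (11) and let $\delta_0\uparrow\Delta$. □
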